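\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\sprod}[1]{\left\langle #1\right\rangle}
\newcommand{\prb}[1]{\mathbb{P}\left(#1\right)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}

\title{The Optimal Angular Separation for $\ell_\infty$-Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

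\begin{document}
\maketitle

\begin{abstract}
Norm minimization recovers a signal stably and robustly if the kernel of the measurement matrix forms a positive angle with the descent cone. For polytope norms, exact recovery forces this angle to be positive but says nothing about its size. We study the size for \emph{arbitrary} matrices, in the case of $\ell_\infty$-minimization. The entries of the signal in $[-1,1]^d$ are independent, lie in $(-1,1)$ with probability $\rho<1$, and are otherwise uniform signs.

For every matrix, we prove that the law of the angle is at most twice the law of the angle between the kernel and a random coordinate subspace of density $\sin^2\alpha=(1+\rho)/2$. We deduce that a fixed angle $0<\theta<\pi/2-\alpha$ costs $(\sin^2(\alpha+\theta)+o(1))d$ measurements as $d\to\infty$. At any smaller rate, every matrix fails to reach this angle, except with exponentially small probability. At any larger rate below one, every unit norm tight frame of coherence $o(1/\log d)$ reaches it with probability tending to one. Coherence $O(1/\log d)$ does not suffice. Thus no matrix has an asymptotically larger angle than a Gaussian one, and explicit partial Fourier matrices are optimal as well.
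\end{abstract}

\section{Introduction}

Let $x_0\in\R^d$ be a signal of which we only see $b=Ax_0+n$, where $A\in\R^{m,d}$, $m<d$ and $\norm{n}_2\le\epsilon$. The signal is called \emph{saturated} if many of its entries have maximal modulus. Binary signals are the extreme case. The natural recovery program is then
\begin{align}
\min\norm{x}_\infty\text{ subject to }\norm{Ax-b}_2\le\epsilon. \tag{$\mathcal P_\infty^\epsilon$}
\end{align}

In the absence of noise, the choice of $A$ hardly matters. The fraction of sign patterns that are recovered is the same for all matrices in general position. With $k$ unsaturated entries, it passes from $0$ to $1$ around $m=(d+k)/2$ \cite{DT,MR}. However, every matrix is arbitrarily close to one in general position. This count therefore cannot tell a good matrix from a useless one. The difference lies in stability.

\subsection*{The Problem of the Size of the Angle}

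Flinth \cite{Flinth} measures stability by the \emph{angular separation condition}. The $\theta$-$ASC$ holds at $x_0$ if no nonzero vector of $\ker A$ lies within angle $\theta$ of the descent cone at $x_0$. He proves that it implies stable and robust recovery for every norm, including $\norm{\cdot}_\infty$, which theories based on decomposability do not handle well. For polytope norms he shows that exact recovery implies the $\theta$-$ASC for some uncontrolled $\theta>0$. For Gaussian matrices he shows that a prescribed $\theta$ costs $O(d\sin\theta)$ additional rows.

Two questions remain. How large is the angle of a given matrix? And how many measurements does a given angle require, if the matrix may be chosen freely? We address both for $\ell_\infty$-minimization.

The \emph{pattern} of $x_0\in[-1,1]^d$ is the vector $s\in\{-1,0,1\}^d$ with $s(i)=x_0(i)$ if $|x_0(i)|=1$, and $s(i)=0$ otherwise. For $s\ne0$, the descent cone of $\norm{\cdot}_\infty$ at $x_0$ is
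\[
C_s=\{h\in\R^d : s(i)h(i)\le0\text{ for all }i\}.
\]
We write $\Theta(A,C)$ for the angle between $\ker A$ and a cone $C$. Given $\rho\in[0,1)$, a \emph{random pattern} has independent entries, equal to $0$ with probability $\rho$ and to each of $\pm1$ with probability $(1-\rho)/2$. The pattern $s=0$ is kept for convenience.

\begin{theo}\label{th:main}
Let $A\in\R^{m,d}$ be any matrix, let $s$ be a random pattern, and put $\alpha=\arcsin\sqrt{(1+\rho)/2}$.
\begin{enumerate}[(a)]
\item Let $J$ contain each index independently with probability $(1+\rho)/2$. Then for every $I\subseteq\R$,
\[
\prb{\Theta(A,C_s)\in I}\le2\,\prb{\Theta(A,\R^J)\in I}.
\]
\item If $m\le d\sin^2\varphi$ with $\alpha\le\varphi<\pi/2$, and $0<\eta\le\pi/2-\varphi$, then
\[
\prb{\Theta(A,C_s)\ge\varphi-\alpha+\eta}\le2\exp\left(-d\sin^6(\eta/3)\right).
\]
\item Let $q\ge1$ be an integer and $\psi\in[\alpha,\pi/2]$. If every nonzero $q$-sparse vector forms an angle of at least $\psi$ with $\ker A$, then
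\[
\E\cos^{4q}\Theta(A,C_s)\le2d\cos^{4q}(\psi-\alpha).
\]
\end{enumerate}
\end{theo}

Parts (b) and (c) match for a large deterministic class. Let $P$ be the orthogonal projection onto $(\ker A)^\perp$. We call a sequence of matrices with $d\to\infty$ \emph{incoherent with rate} $\delta\in(0,1)$ if
\begin{align}\label{eq:inc}
\frac md\to\delta,\qquad\max_i|P_{ii}-\delta|\to0,\qquad\max_{i\ne j}|P_{ij}|=o\left(\frac1{\log d}\right).
\end{align}
If the columns of $A$ form a unit norm tight frame, then $P=\frac mdA^TA$. In that case \eqref{eq:inc} only asks for $m/d\to\delta$ and coherence $o(1/\log d)$.

\begin{cor}\label{cor:main}
Fix $\rho\in[0,1)$, and let $s$ and $\alpha$ be as in Theorem \ref{th:main}.
\begin{enumerate}[(i)]
\item Let $0<\theta<\pi/2-\alpha$ and $\delta<\sin^2(\alpha+\theta)$. There is a $c>0$ such that every matrix with $m\le\delta d$ satisfies $\prb{\Theta(A,C_s)\ge\theta}\le2e^{-cd}$.
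\item For every incoherent sequence with rate $\delta\in(\sin^2\alpha,1)$,
\[
\Theta(A,C_s)\to\arcsin\sqrt\delta-\alpha\qquad\text{in probability.}
\]
\end{enumerate}
\end{cor}

For binary signals and $0<\theta<\pi/4$, the optimal number of measurements for the $\theta$-$ASC$ is thus $\frac d2(1+\sin2\theta)+o(d)$.

\subsection*{Related Work and Contributions}

The noiseless count rests on the theorems of Wendel \cite{Wendel} and Cover \cite{Cover}. Quantitative results on angles and restricted singular values are known for Gaussian and Haar distributed matrices \cite{AB,AL,CRPW,TH}, and for matrices with independent entries \cite{OT}. For more structured matrices, there are universality results on regularized regression under independent noise \cite{DSL} and on the phase transition of basis pursuit \cite{Proj}. We know of no earlier result that determines the angle to $C_s$ for deterministic incoherent matrices, or that bounds it sharply over all matrices.

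Theorem \ref{th:main}(a) is a version of the Wendel--Cover count for angles. Its proof combines two known ideas. Critical values of a quadratic form on an orthant are eigenvalues of principal submatrices \cite{Seeger}, and complementarity conditions can be used to match sign patterns with supports \cite{SW}. We also extend the result to the vertices of any zonotope.

Parts (b) and (c) rest on two estimates for random principal submatrices of projections. Haikin, Zamir and Gavish \cite{HZG} observed numerically that random subframes of many deterministic frames follow the MANOVA law, including its extreme eigenvalues. They also proved an extremal property of its low moments \cite{HZG2}. Convergence of the empirical spectral distribution was shown in \cite{Farrell,MMP,Kunisky}, but this does not exclude outlying eigenvalues. We obtain the extreme eigenvalue under \eqref{eq:inc} alone, and show that no projection of the same rank does asymptotically better. Earlier results give non-sharp bounds for random submatrices with slightly smaller entries \cite{BT,Tropp}, or the sharp bound for \emph{some} submatrix \cite{Rav}.

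The proof of (b) uses the barrier potential of \cite{BSS}, here to prove an impossibility result. The splitting in the proof of (c) is in the spirit of Haagerup's inequality \cite{Haagerup}.

\subsection*{Notation}

The entries of a vector are $x(1),\dots,x(d)$. For $J\subseteq[d]=\{1,\dots,d\}$, $\R^J$ is the space of vectors supported on $J$. For a symmetric matrix $B$, $B_J$ is the principal submatrix on $J$, $B_{Ji}$ is the part of the $i$-th column indexed by $J$, and $B_{iJ}=B_{Ji}^T$. The letter $P$ always denotes the projection onto $(\ker A)^\perp$, and $\sigma_{\min}(A)$ is the smallest nonzero singular value of $A$.

\section{A Counting Principle for the Angle}

We first fix the quantities of interest and recall what they say about recovery.

\begin{defi}
For a symmetric matrix $Q$ and a closed cone $C\ne\{0\}$, let
\[
\lambda(Q,C)=\min_{h\in C,\ \norm{h}_2=1}\sprod{h,Qh},\qquad\Theta(A,C)=\arcsin\sqrt{\lambda(P,C)}.
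\]
For $C=\{0\}$ we put $\lambda=+\infty$ and $\Theta=\pi/2$.
\end{defi}

For $\theta<\pi/2$, the $\theta$-$ASC$ says precisely that $\Theta(A,C_s)>\theta$. The number $\lambda(A^TA,C)^{1/2}$ is the restricted singular value of $A$, and $\lambda(Q,\R^J)$ is the smallest eigenvalue of $Q_J$. For the cube, the stability theorem of \cite{Flinth} takes the following dimension-free form.

\begin{lem}\label{lem:error}
Let $x_0\in[-1,1]^d$ have pattern $s$, and assume $\Theta(A,C_s)>0$. For every $\check x\in[-1,1]^d$ and every $b=A\check x+n$ with $\norm n_2\le\epsilon$, each solution $x^*$ of $(\mathcal P^\epsilon_\infty)$ obeys
\[
\norm{x^*-x_0}_2\le\frac1{\sin\Theta(A,C_s)}\left(\frac{2\epsilon}{\sigma_{\min}(A)}+\norm{\check x-x_0}_2\right).
\]
\end{lem}

\begin{proof}
Since $\check x$ is feasible, $\norm{x^*}_\infty\le1$, so $x^*-x_0\in C_s$. Hence
\[
\sin\Theta(A,C_s)\norm{x^*-x_0}_2\le\norm{P(x^*-x_0)}_2\le\norm{P(x^*-\check x)}_2+\norm{\check x-x_0}_2.
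\]
Finally, $\sigma_{\min}(A)\norm{P(x^*-\check x)}_2\le\norm{A(x^*-\check x)}_2\le2\epsilon$.
\end{proof}

\begin{rem}
A small angle is a real defect of the matrix. If the unit vector $h$ attains $\lambda(P,C_s)$, then $A-Ahh^T$ does not recover $x_0$ uniquely, and it differs from $A$ by at most $\norm A\sin\Theta(A,C_s)$ in operator norm. Our upper bounds on the angle are therefore lower bounds on Renegar's condition number. We do not claim that minimizers of $(\mathcal P_\infty^\epsilon)$ attain the bound of Lemma \ref{lem:error}.
\end{rem}

Computing $\lambda(Q,C_s)$ is a nonconvex problem. The next theorem compares its distribution with that of an ordinary eigenvalue. Informally, knowing that the signal lies in the cube is worth as much as being told a random half of its saturated entries.

\begin{theo}\label{th:count}
Let $Q\in\R^{d,d}$ be symmetric and $K\subseteq[d]$. Let $s$ be uniform among the patterns with zero set $K$, and let $J$ be uniform among the sets with $K\subseteq J\subseteq[d]$. Then for every $I\subseteq\R$,
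\[
\prb{\lambda(Q,C_s)\in I}\le2\,\prb{\lambda(Q,\R^J)\in I}.
\]
\end{theo}

\begin{proof}
Suppose first that $Q$ is generic in the following sense. For every $J\ne\emptyset$, the minimum $\lambda(Q,\R^J)$ is attained only at two vectors $\pm u_J$, and $(Qu_J)(i)\ne0$ for all $i\notin J$. Such matrices are dense by Lemma \ref{lem:generic} in the appendix.

For each $s$, choose a unit vector $h\in C_s$ attaining $\lambda(Q,C_s)$, and put $J(s)=K\cup\supp h$. All vectors of $\R^{J(s)}$ near $h$ lie in $C_s$. Thus $h$ is a local minimizer of the Rayleigh quotient on $\R^{J(s)}$. A local minimizer is an eigenvector of $Q_{J(s)}$. Its eigenvalue is the smallest one, since otherwise the quotient would decrease towards an eigenvector with a smaller eigenvalue. Therefore
\[
\lambda(Q,C_s)=\lambda(Q,\R^{J(s)}),\qquad h=\pm u_{J(s)}.
\]

We claim that $h$ determines $s$. For $i\in J(s)\setminus K$ we have $s(i)=-\sgn h(i)$. For $i\notin J(s)$, the vector $h-\tau s(i)e_i$ lies in $C_s$ for all $\tau\ge0$. The derivative of its Rayleigh quotient at $\tau=0$ is $-2s(i)(Qh)(i)$, which must be nonnegative. As $(Qh)(i)\ne0$, we get $s(i)=-\sgn(Qh)(i)$. This proves the claim.

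The map $s\mapsto J(s)$ is hence at most two-to-one. For every $f:\R\to[0,\infty)$, this gives
\[
\sum_sf(\lambda(Q,C_s))\le2\sum_{J\supseteq K,\ J\ne\emptyset}f(\lambda(Q,\R^J)).
\]
If $f$ is continuous, both sides are continuous in $Q$, so the inequality extends to all symmetric $Q$. For a fixed $Q$ only finitely many values of $f$ occur, so we may then take $f$ to be the indicator of $I$. There are $2^{d-|K|}$ patterns and equally many sets $J\supseteq K$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
Apply Theorem \ref{th:count} with $Q=P$, conditionally on the zero set $K$ of $s$. After averaging over $K$, each index lies in $J$ independently with probability $\rho+(1-\rho)/2$.
\end{proof}

\begin{rem}
\begin{enumerate}[(i)]
\item The set $I$ is arbitrary, so the theorem controls both tails. In particular, if $\lambda(Q,\R^J)$ converges in probability to a constant, then $\lambda(Q,C_s)$ converges to the same constant.
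\item The factor $2$ is optimal. For $Q=-e_1e_1^T$ and $K=\emptyset$, we always have $\lambda(Q,C_s)=-1$, whereas $\lambda(Q,\R^J)=-1$ has probability $1/2$.
\item After a change of coordinate signs, $C_s$ is the cone of feasible directions of $\R^d_+$ at a vector with support $K$. Our results thus also apply to nonnegative sparse vectors with random support, measured by a matrix with randomly signed columns.
\end{enumerate}
\end{rem}

\subsection{Other Polytope Norms.}

The counting principle extends to every norm whose unit ball is a zonotope $Z=\sum_{j=1}^N[-b_j,b_j]$. The descent cone at a vertex $v$ is $\cone(Z-v)$. A \emph{flat} is a subspace spanned by some of the $b_j$. Each face of $Z$ is a translate of $Z_L=\sum_{b_j\in L}[-b_j,b_j]$ for some flat $L$. Let $\mu(L)=\mu(\{0\},L)$ be the M\"obius function of the lattice of flats. We use two classical facts.
\begin{itemize}
\item $Z$ has $\sum_L|\mu(L)|$ vertices \cite{Zas}.
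\item If $u\in L\ne\{0\}$ lies in no smaller flat, then exactly $|\mu(L)|$ vertices $v$ of $Z_L$ satisfy $u\in\cone(Z_L-v)$. By polarity, this is the count in \cite{GZ} of the regions of a central arrangement on one side of a generic hyperplane.
\end{itemize}

\begin{theo}\label{th:zono}
Let $v$ be a uniformly random vertex of $Z$, and let $L$ be a random flat, drawn with probability proportional to $|\mu(L)|$. For every symmetric $Q$ and every $I\subseteq\R$,
\[
\prb{\lambda(Q,\cone(Z-v))\in I}\le2\,\prb{\lambda(Q,L)\in I}.
\]
\end{theo}

This theorem is not needed below, so its proof is deferred to Appendix \ref{app}.

\section{How Many Measurements Does the $ASC$ Require?}

By Theorem \ref{th:main}(a), it remains to understand the angle between a fixed subspace and a random coordinate subspace. In this section, $J$ contains each index independently with probability $\beta=\sin^2\alpha$. Propositions \ref{prop:upper} and \ref{prop:lower} allow any $\alpha\in(0,\pi/2)$.

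\subsection{A Bound That Holds for Every Matrix.}

\begin{prop}\label{prop:upper}
Let $\rank A\le d\sin^2\varphi$ with $\alpha\le\varphi<\pi/2$, and let $0<\eta\le\min\{\alpha,\pi/2-\varphi\}$. Then
\[
\prb{\Theta(A,\R^J)\ge\varphi-\alpha+\eta}\le\exp\left(-d\sin^6(\eta/3)\right).
\]
\end{prop}

The idea is that a set $J$ with too large an angle loses this property under a fixed fraction of all one-element extensions, on average. The probability of the property must then fall exponentially as the density of $J$ grows.

\begin{proof}
Put $\kappa=\sin^2(\eta/3)\le1/4$, $\theta=\varphi-\alpha+2\eta/3$, $t=\sin^2\theta$ and $B=P-t\,\mathrm{Id}$. We will repeatedly use
\begin{align}\label{eq:sin}
\sin^2x-\sin^2y=\sin(x-y)\sin(x+y)\ge\sin^2(x-y),\qquad0\le y\le x\le\pi/2.
\end{align}
Let $\calF$ be the family of sets $J$ with $\Theta(A,\R^J)\ge\theta+\eta/3$. It contains $\emptyset$ and is closed under taking subsets. By \eqref{eq:sin}, $B_J\succeq\kappa\,\mathrm{Id}$ for $J\in\calF$.

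\emph{Step 1: A trace identity.} For $J\in\calF$ and $i\notin J$, consider the Schur complement
\[
r_i(J)=B_{ii}-B_{iJ}B_J^{-1}B_{Ji}.
\]
The same expression vanishes for $i\in J$. Summing over all indices gives $\sum_{i\notin J}r_i(J)=\tr B-\tr(B_J^{-1}(B^2)_J)$. Since $P$ is a projection, $B^2=(1-2t)B+t(1-t)\mathrm{Id}$. Hence
\begin{align}\label{eq:trace}
\rank A=td+(1-2t)|J|+t(1-t)\tr B_J^{-1}+\sum_{i\notin J}r_i(J).
\end{align}
Call $i\notin J$ \emph{good} if $J\cup\{i\}\in\calF$, and \emph{bad} otherwise. For good $i$ we have $r_i(J)>0$ and $(B_{J\cup\{i\}}^{-1})_{ii}=1/r_i(J)$. For every $i\notin J$ we have $\norm{B_{Ji}}_2^2\le P_{ii}-P_{ii}^2\le1/4$, and therefore
\begin{align}\label{eq:bad}
r_i(J)\ge-1-\frac1{4\kappa}\ge-\frac1{2\kappa}.
\end{align}

\emph{Step 2: Averaging.} Let $a\in[\alpha-\eta/3,\alpha]$ and $\gamma=\sin^2a$. For a function $f$ on $\calF$, write
\[
[f]=\sum_{J\in\calF}\gamma^{|J|}(1-\gamma)^{d-|J|}f(J),\qquad p(\gamma)=[1]>0.
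\]
We have to bound $p(\beta)$. Let $G(J)$ and $N(J)$ be the numbers of good and bad indices. The map $(J,i)\mapsto(J\cup\{i\},i)$ is a bijection from the pairs with $i$ good onto the pairs with $i\in J\in\calF$. It multiplies weights by $\gamma/(1-\gamma)$. Thus
\begin{align}\label{eq:pair}
\big[|J|\big]=\frac\gamma{1-\gamma}[G],\qquad\big[\tr B_J^{-1}\big]=\frac\gamma{1-\gamma}\Big[\sum_{i\text{ good}}\frac1{r_i}\Big].
\end{align}
Put $W=dp-[N]$. From $|J|+G+N=d$ and the first identity, we get $[|J|]=\gamma W$ and $[G]=(1-\gamma)W$. Differentiating the weights gives
\begin{align}\label{eq:russo}
p'=\frac{[|J|]}\gamma-\frac{[G]+[N]}{1-\gamma}=-\frac{[N]}{1-\gamma}\le-[N].
\end{align}

\emph{Step 3: A differential inequality.} Apply $[\,\cdot\,]$ to \eqref{eq:trace} and insert \eqref{eq:pair}. Each good index contributes
\[
r_i+\frac{\gamma\,t(1-t)}{(1-\gamma)\,r_i}\ge2\sqrt{\frac{\gamma\,t(1-t)}{1-\gamma}},
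\]
and each bad index is covered by \eqref{eq:bad}. Using $dp\ge W$, we find
\[
p\rank A\ge\Big(t+(1-2t)\gamma+2\sqrt{t(1-t)\gamma(1-\gamma)}\Big)W-\frac{[N]}{2\kappa}.
\]
The expression in parentheses equals $\sin^2(a+\theta)$. Since $1+1/(2\kappa)\le1/\kappa$, it follows that
\[
dp\left(\sin^2(a+\theta)-\sin^2\varphi\right)\le[N]/\kappa.
\]
Now $\varphi+\eta/3\le a+\theta\le\pi/2$, so the left side is at least $dp\kappa$ by \eqref{eq:sin}. Together with \eqref{eq:russo}, this yields $(\log p)'\le-d\kappa^2$ on $[\sin^2(\alpha-\eta/3),\beta]$. By \eqref{eq:sin} again, this interval has length at least $\kappa$. As $p\le1$, we conclude that $p(\beta)\le e^{-d\kappa^3}$.
\end{proof}

Theorem \ref{th:main}(b) follows from this proposition and part (a). Indeed, there $\varphi\ge\alpha\ge\pi/4$, so $\eta\le\pi/2-\varphi$ implies $\eta\le\alpha$.

\subsection{From Very Sparse Vectors to the $ASC$.}

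We turn to the lower bound. Although $J$ has about $\beta d$ elements, it suffices to test the kernel against vectors with slightly more than $\log d$ nonzero entries.

\begin{prop}\label{prop:lower}
Let $q\ge1$ be an integer and $\psi\in[\alpha,\pi/2]$. Suppose that $\norm{Px}_2\ge\sin\psi\norm x_2$ for all $q$-sparse $x$. Then
\[
\E\cos^{4q}\Theta(A,\R^J)\le d\cos^{4q}(\psi-\alpha).
\]
\end{prop}

If $AA^T=\frac dm\mathrm{Id}$ and $A$ has $RIP$-constant $\delta_q<1$, one may take $\sin^2\psi=(1-\delta_q)m/d$, provided this is at least $\beta$. The proof applies the triangle inequality for angles in a space of random vectors.

\begin{proof}
Let $\xi_i$ be the indicator of $i\in J$. Let $\calH$ be the Hilbert space of $\R^d$-valued functions of $\xi$, with $\norm x^2=\E\norm{x(\xi)}_2^2$. Every $x\in\calH$ has an orthogonal expansion
\[
x=\sum_{S\subseteq[d]}c_S\chi_S,\qquad\chi_S=\prod_{i\in S}\frac{\xi_i-\beta}{\sqrt{\beta(1-\beta)}},\qquad\norm x^2=\sum_S\norm{c_S}_2^2,
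\]
with $c_S\in\R^d$. Its \emph{degree} is the largest $|S|$ with $c_S\ne0$. The matrices $\Pi=\mathrm{Id}-P$ and $D=\diag(\xi)$ act on $\calH$ as orthogonal projections. The first does not raise the degree, and the second raises it by at most one. Put $c=\cos(\psi-\alpha)$. We claim that
\begin{align}\label{eq:claim}
\norm{\Pi x}\le c\norm x\qquad\text{if $x=Dx$ has degree at most }q.
\end{align}

Let $x\ne0$ be such a vector. Let $c_S'$ be $c_S$ with all entries outside $S$ set to zero, and put $x'=\sum_Sc_S'\chi_S$. The map $x\mapsto x'$ is an orthogonal projection.

We first compute the angle between $x$ and $x'$. Since $x=Dx$, we can write
\[
x(i)=\xi_iu_i=\beta u_i+(\xi_i-\beta)u_i,
\]
where $u_i$ does not depend on $\xi_i$. The last summand collects exactly the terms of the expansion with $i\in S$, so it equals $x'(i)$. Therefore $\E x'(i)^2=\beta(1-\beta)\E u_i^2=(1-\beta)\E x(i)^2$. Summing over $i$ gives $\norm{x'}=\cos\alpha\norm x$. The angle between $x$ and $x'$ is thus exactly $\alpha$.

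Next, every $c_S'$ is $q$-sparse. Hence
\[
\norm{\Pi x'}^2=\sum_S\norm{\Pi c_S'}_2^2\le\cos^2\psi\norm{x'}^2.
\]
So $x'$ forms an angle of at least $\psi$ with every nonzero element of $\Pi\calH$. By the triangle inequality, $x$ forms an angle of at least $\psi-\alpha$ with every such element. This proves \eqref{eq:claim}.

Now let $y=\Pi y$ have degree at most $q-1$. Applying \eqref{eq:claim} to $Dy$ gives
\[
\norm{Dy}^2=\sprod{\Pi Dy,y}\le c\norm{Dy}\norm y.
\]
Hence $\norm{Dy}\le c\norm y$, and $\norm{\Pi Dy}\le c^2\norm y$. Start from the constant function $\Pi e_i$ and iterate $q$ times. Then $\norm{(\Pi D\Pi)^qe_i}\le c^{2q}$, and summing the squares over $i$ yields
\[
\E\tr(\Pi D\Pi)^{2q}\le dc^{4q}.
\]
The largest eigenvalue of the matrix $\Pi D\Pi$ is $\cos^2\Theta(A,\R^J)$, which finishes the proof.
\end{proof}

Part (a) of Theorem \ref{th:main} bounds the expectation of any nonnegative function of $\Theta(A,C_s)$ by twice the corresponding expectation for $\Theta(A,\R^J)$. Hence Proposition \ref{prop:lower} gives part (c), and Theorem \ref{th:main} is proved.

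\subsection{Which Matrices Attain the Optimal Angle?}

\begin{cor}\label{cor:edge}
For an incoherent sequence with rate $\delta$, and $0<\beta<\delta$, the smallest eigenvalue of $P_J$ converges in probability to
\[
\sin^2\left(\arcsin\sqrt\delta-\alpha\right)=\left(\sqrt{\delta(1-\beta)}-\sqrt{\beta(1-\delta)}\right)^2.
\]
\end{cor}

\begin{proof}
Put $\varphi_0=\arcsin\sqrt\delta$. Proposition \ref{prop:upper}, with $\varphi$ slightly larger than $\varphi_0$ and $\eta$ small, shows that $\Theta(A,\R^J)\le\varphi_0-\alpha+o(1)$ in probability.

For the converse, \eqref{eq:inc} lets us choose integers $q$ with $q/\log d\to\infty$ and $q\max_{i\ne j}|P_{ij}|\to0$. By Gershgorin's theorem, the eigenvalues of all $P_S$ with $|S|\le q$ are at least $\delta-o(1)$. For large $d$, Proposition \ref{prop:lower} therefore applies with any fixed $\psi\in(\alpha,\varphi_0)$. For fixed $\tau>0$, Markov's inequality gives
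\[
\prb{\cos\Theta(A,\R^J)\ge e^\tau\cos(\psi-\alpha)}\le de^{-4q\tau}\to0.
\]
Now let $\tau\to0$ and $\psi\to\varphi_0$.
\end{proof}

This limit is the lower edge of the MANOVA law. If $\beta<1-\delta$, applying the corollary to $\mathrm{Id}-P$ gives the upper edge. The proofs of both propositions also work for complex projections, with angles defined through the real part of the inner product. The corollary thus covers all real or complex equiangular tight frames with $m/d\to\delta$.

\begin{proof}[Proof of Corollary \ref{cor:main}]
For (i), choose $\varphi\in(\alpha,\alpha+\theta)$ with $\sin^2\varphi\ge\delta$, and apply Theorem \ref{th:main}(b) with $\eta=\alpha+\theta-\varphi$. Part (ii) follows from Corollary \ref{cor:edge} and Theorem \ref{th:main}(a).
\end{proof}

For Gaussian matrices, and for random selections of rows of a Hadamard matrix, standard concentration bounds show that the entries of $P-\frac md\mathrm{Id}$ are $O(\sqrt{\log d/d})$ with high probability. These matrices are therefore optimal at every rate $\delta\in((1+\rho)/2,1)$. No randomness is needed in the matrix, however.

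\begin{example}\label{ex:cubic}
Let $d\equiv1\pmod3$ be prime, and let $R=-R$ be the set of nonzero cubes modulo $d$. Let the rows of $A$ be the real orthonormal Fourier vectors with frequencies outside $R$. Then $m=(2d+1)/3$ and $P_{jj}=m/d$. For $j\ne l$, Gauss sums give
\[
|P_{jl}|=\frac1d\Big|\sum_{r\in R}e^{2\pi\mathrm ir(j-l)/d}\Big|\le\frac{1+2\sqrt d}{3d}.
\]
This sequence is incoherent with rate $2/3$. For all but a vanishing fraction of the signals $x_0\in\{\pm1\}^d$, we obtain
\[
\sin\Theta(A,C_{x_0})=\frac{\sqrt2-1}{\sqrt6}+o(1)>\frac16.
\]
For each of these signals, Lemma \ref{lem:error} gives $\norm{x^*-x_0}_2\le12\epsilon+6\norm{\check x-x_0}_2$, simultaneously for all noise vectors of norm at most $\epsilon$ and all $\check x\in[-1,1]^d$.
\end{example}

The next example shows that $o(1/\log d)$ in \eqref{eq:inc} cannot be replaced by $O(1/\log d)$.

\begin{example}
Let $P_1$ be the projection of Example \ref{ex:cubic} in dimension $d_1$. Put $\ell=\lfloor\frac12\log_2d_1\rfloor$ and $d=d_1\ell$. Let the rows of $A$ be an orthonormal basis of the range of
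\[
P=P_1\otimes\left(\mathrm{Id}_\ell-\tfrac1\ell\mathbf 1\mathbf 1^T\right).
\]
The diagonal entries of $P$ all equal $m/d\to2/3$, and the other entries are $O(1/\log d)$. The kernel contains the $d_1$ disjointly supported vectors $e_j\otimes\mathbf 1$. They lie in $C_s$ independently, each with probability at least $2^{-\ell}\ge d_1^{-1/2}$. Hence $\Theta(A,C_s)=0$ with probability at least $1-e^{-\sqrt{d_1}}$.
\end{example}

\begin{rem}
Corollary \ref{cor:main}(ii) has no analogue for $\ell_1$-minimization. Suppose that $\ker A$ contains an $r$-sparse unit vector $v$, and that $x_0$ has $k>r$ nonzero entries. Then $v-k^{-1}\norm v_1\sgn(x_0)$ lies in the $\ell_1$-descent cone at $x_0$, so the sine of the angle is at most $\sqrt{r/k}$. The union of the standard and the Walsh--Hadamard basis in dimension $4^j$ is incoherent, yet has $r=O(\sqrt d)$. Its $\ell_1$-angle thus tends to zero when $k$ is proportional to $d$. We do not determine the optimal angle for $\ell_1$-minimization.
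\end{rem}

\appendix
\section{Generic Matrices and the Proof of Theorem \ref{th:zono}}\label{app}

Theorem \ref{th:count} uses the following lemma with $b_j=e_j$, for which the flats are the spaces $\R^J$.

\begin{lem}\label{lem:generic}
Let $b_1,\dots,b_N\in\R^d$. For a dense set of symmetric matrices $Q$, every flat $L\ne\{0\}$ has the following properties.
\begin{enumerate}[(1)]
\item The minimum $\lambda(Q,L)$ is attained only at two vectors $\pm u_L$.
\item The vector $u_L$ lies in no smaller flat.
\item The vector $y_L=Qu_L-\lambda(Q,L)u_L\in L^\perp$ is orthogonal to no $b_j\notin L$.
\end{enumerate}
\end{lem}

\begin{proof}
There are finitely many flats, so it suffices to show that the conditions for one flat $L$ define an open dense set. Openness follows from the continuity of eigenvectors belonging to simple eigenvalues.

For density, take any $Q$ and a unit vector $u$ attaining $\lambda(Q,L)$. Subtracting a small positive multiple of $uu^T$ secures (1).

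The smaller flats are finitely many proper subspaces of $L$. So there is a rotation $U$, arbitrarily close to the identity and preserving $L$, such that $Uu$ avoids them. Replacing $Q$ by $UQU^T$ and $u$ by $Uu$ secures (2).

Finally, add $zu^T+uz^T$ with a small $z\in L^\perp$. This leaves the quadratic form on $L$ unchanged and replaces $y_L$ by $y_L+z$. Each $b_j\notin L$ defines a nonzero functional on $L^\perp$, so almost every $z$ secures (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:zono}]
By the continuity argument in the proof of Theorem \ref{th:count}, we may assume that $Q$ is as in Lemma \ref{lem:generic}. For each vertex $v$, choose a unit vector $h$ attaining $\lambda=\lambda(Q,\cone(Z-v))$. It lies in the relative interior of $\cone(F-v)$ for some face $F\ni v$, and $F$ is a translate of $Z_L$ for a flat $L\ne\{0\}$. Thus $h$ is a local minimizer of the Rayleigh quotient on $L$. As before, $\lambda=\lambda(Q,L)$ and $h=\pm u_L$.

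Put $y=Qh-\lambda h=\pm y_L$. The first-order condition at $h$ says that $\sprod{y,z}\ge0$ for all $z\in\cone(Z-v)$. Since $y\perp L$, the functional $\sprod{y,\cdot}$ attains its minimum over $Z$ on all of $F$. By property (3), its set of minimizers is a translate of $Z_L$, so it equals $F$. Hence $L$ and $h$ determine $F$.

By property (2), exactly $|\mu(L)|$ vertices $v$ of $F$ satisfy $h\in\cone(F-v)$. Each flat $L$ is therefore assigned to at most $2|\mu(L)|$ vertices. Summing over the flats with $\lambda(Q,L)\in I$ and dividing by the number $\sum_L|\mu(L)|$ of vertices proves the theorem.
\end{proof}

\end{document}
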